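# The Price of Commitment in Monitoring Affiliated Systems

Claude

*Autonomous unpublished manuscript*

A decision maker can stop a random system only on dates when she monitors it, and her reward increases with its state. Iancu, Trichakis and Yoon showed that, under lattice uncertainty sets, fixing these dates in advance costs nothing in the worst case. We study what it costs under affiliated (totally positive) laws, the probabilistic counterpart of lattices. For a $d$-dimensional state, a greedy calendar of $m$ dates retains a fraction $[1-(1-1/n)^m]/d$ of the exponent at which the best policy with $n$ adaptive dates misses a reward target, as that probability tends to zero. For $d=1$ this fraction is optimal for all $m\ge1$ and $n\ge2$. Away from the tail, the equivalence fails at an exact exponential rate: for scalar states, $e^{n+o(n)}$ fixed dates suffice, and can be necessary, to match the success probability of $n$ adaptive dates up to a vanishing error. The same threshold governs the optimal expected reward of scalar totally positive Markov chains with rewards in $[0,1]$. We also obtain guarantees for robust monitoring under submodular budgets of uncertainty.

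*Key words:* monitoring, optimal stopping, adaptivity gap, total positivity, robust optimization

## 1. Introduction

Consider a decision maker (DM) who can act on a system only when she inspects it, and who can afford few inspections. A physician may need an invasive examination before recommending surgery, and a lender may need an appraisal before calling a loan. The DM can publish a calendar of inspections at the outset, as clinical guidelines and loan covenants do. Alternatively, she can choose each date after seeing the previous result. How much does she give up by committing to a calendar?

Iancu et al. (2021) gave a striking answer for a DM who maximizes her worst-case reward: with monotone rewards, and uncertainty sets that are monotone and dynamically consistent lattices, she gives up nothing. The reason is that nature always plays the lowest possible path, which the DM can predict.

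This argument concerns a single path. It does not say whether a calendar remains competitive when the DM tolerates a small probability of failure, or when she cares about typical outcomes. Yet quantiles and means are the criteria by which monitoring policies are usually evaluated, including in that paper's study of heart transplant patients.

We address these questions by replacing the lattice with an *affiliated* law, that is, one with a log-supermodular density. The uniform law on a finite lattice is an example. So are birth–death processes and the totally positive chains used to model deterioration. Rewards are increasing in the state throughout, and none of our bounds depends on the horizon or on the number of states. Our results are as follows.

- **Rare shortfalls.** Let $\varepsilon^S_m$ and $\varepsilon^D_n$ be the smallest probabilities of missing a reward target with $m$ fixed dates and with $n$ adaptive dates. For every affiliated process with $d$-dimensional states,
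$$\varepsilon^S_m\le d^m\big((nd)!\,\varepsilon^D_n\big)^{[1-(1-1/n)^m]/d}.$$
A greedy calendar achieves this bound. For $d=1$ and $n\ge2$ the exponent cannot be improved, and for $m=n$ its order $1/d$ cannot be improved (Theorems 1 and 2).

- **Shortfalls of any probability.** For scalar affiliated processes, the largest possible value of $\varepsilon^S_m-\varepsilon^D_n$ has a sharp threshold at $m=e^n$. If $\ln m=n+z\sqrt n+o(\sqrt n)$, it converges to $1-\Phi(z)$, where $\Phi$ is the standard normal distribution function (Theorem 3 and Corollary 1).

- **Expected rewards.** For scalar totally positive Markov chains and arbitrary increasing rewards in $[0,1]$, one backward pass produces a calendar of $e^{n+o(n)}$ dates whose expected reward is at most $o(1)$ below that of the best policy with $n$ adaptive dates. No smaller exponential rate suffices (Theorem 4 and Corollary 2).

Thus, for scalar states, the worst-case equivalence extends to the tail at the price of a factor $1-1/e$ in the exponent. For typical outcomes, each adaptive date can multiply the required size of a calendar by $e$, and asymptotically by no more. The first result also has a purely robust consequence, for ellipsoidal and budgeted sets that are not lattices (§4.1).

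### 1.1. Literature Review

The closest work is Iancu et al. (2021), from which we take the decision problem and the role of monotonicity. For a fixed lattice of paths, their equivalence is a special case of Proposition 1 below. Their framework also lets the feasible paths depend on the chosen dates, and we do not cover that possibility. Vayanos et al. (2020) give solution methods for a broader class of robust problems in which the DM chooses what to observe.

Our question is one about adaptivity gaps in stochastic probing. For independent variables and monotone submodular objectives, the gap is $e/(e-1)$ under a matroid constraint (Asadpour and Nazerzadeh 2016), and is exactly 2 under prefix-closed constraints (Bradac et al. 2019, improving on Gupta et al. 2017). Ghuge et al. (2026) study the probing of correlated Boolean variables. In our scalar shortfall problem, adaptivity is worthless if the states are independent or binary. Its value comes entirely from what the size of a miss reveals about other dates. We know of no earlier bounds on this value for general affiliated laws.

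In optimal stopping, Dupuis and Wang (2005) determine the loss from restricting a given one-dimensional diffusion to a fine uniform grid. Bayraktar and Kravitz (2015) solve a detection problem with finitely many adaptive observations. These papers analyze specific processes, whereas our bounds are uniform over a class.

We borrow several ideas. The recursion that ends the proof of Theorem 1 is that of Nemhauser et al. (1978), and tightening all $d$ coordinates at once follows the covering algorithm of Koufogiannakis and Young (2013). Products of uniform variables describe the progress of pure adaptive search (Zabinsky and Smith 1992) and of nested sampling (Skilling 2006). The example in Theorem 3 imitates these methods, and Lemma 1 shows that under affiliation no adaptive rule is faster. The martingale in Lemma 2 is in the spirit of the max-plus decomposition of El Karoui and Meziou (2008).

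### 1.2. Notation and Terminology

Vectors are ordered componentwise, $\wedge$ and $\vee$ are the componentwise minimum and maximum, and monotonicity is always weak. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Then $\Sigma_r=-\ln(U_1\cdots U_r)$ is a sum of $r$ independent unit exponentials. For $p\ge0$, define
$$G_r(p)=\mathbb P(U_1\cdots U_r\le p)=\mathbb P\big(\Sigma_r\ge\ln(1/p)\big),$$
where an empty product equals 1. For $r\ge1$, $G_r$ is increasing and concave with $G_r(0)=0$, since its derivative is $\ln^{r-1}(1/p)/(r-1)!$ on $(0,1)$ and zero afterwards. Because $\prod_i U_i\ge1-\sum_i(1-U_i)$, we also have
$$1-G_r(1-q)\ge q^r/r!,\qquad 0\le q\le 1. \tag{1}$$
Finally, we write $\alpha(n,m)=1-(1-1/n)^m$, so that $\alpha(n,n)\ge1-1/e$.

## 2. Model

### 2.1. State Evolution and Decision Problem

There are $N$ candidate dates, where $N$ is finite but arbitrary. The state at date $t$ is a random vector $X_t\in\mathbb R^d$. The DM knows the law of $X=(X_1,\dots,X_N)$, and monitoring does not affect it. When she monitors at date $t$, she sees $X_t$ and may stop, collecting $g(t,X_t)$.

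A *static* policy fixes a calendar of at most $m$ dates, and only its stopping decisions depend on the observations. A *dynamic* policy monitors at most $n$ increasing dates, each chosen in light of the earlier observations. Every date on which the DM may stop, including the last one, counts toward these limits. Randomization does not help under the criteria below, so we take policies to be deterministic.

**Shortfall probability.** Fix a target $v$. A date $t$ *falls short* if $g(t,X_t)<v$. The DM stops as soon as she sees the target met, so a policy falls short when all the dates it monitors do. We let $\varepsilon^S_m$ and $\varepsilon^D_n$ be the infima of this probability over static and dynamic policies. As $v$ varies, these describe the best attainable quantiles of the reward.

**Expected reward.** When $0\le g\le1$, we let $V_m$ and $J_n$ be the optimal expected rewards of static and dynamic policies. Never stopping earns zero.

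### 2.2. Assumptions

The following two assumptions are in force throughout §3.

**Assumption 1.** *For each $t$, $g(t,\cdot)$ is measurable and increasing.*

**Assumption 2.** *$X$ is affiliated. That is, it takes finitely many values with mass function $f$, or has a Lebesgue density $f$, and*
$$f(x\wedge y)\,f(x\vee y)\ge f(x)\,f(y)\qquad\text{for all }x,y\in\mathbb R^{dN}.$$

Affiliation is also called multivariate total positivity of order two. We use three standard facts about an affiliated vector $Y$ (Fortuin et al. 1971, Karlin and Rinott 1980, Milgrom and Weber 1982).

- **(A1)** $Y$ remains affiliated after conditioning on a product of intervals of positive probability. Given almost any value of one coordinate, the other coordinates are affiliated.
- **(A2)** Any two decreasing events are nonnegatively correlated.
- **(A3)** If $H$ is an upper half-line, then $\mathbb P(Y_i\in H\mid Y_j=y)$ has a version that is increasing in $y$.

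### 2.3. Examples of Affiliated Processes

A nondegenerate Gaussian process is affiliated when its inverse covariance matrix has nonpositive off-diagonal entries (Karlin and Rinott 1980). Two further examples play a role in the analysis.

**Example 1 (TP2 Chains).** A *TP2 chain* is a scalar Markov chain, possibly time-inhomogeneous, whose transition mass functions or densities satisfy
$$K(x,y)\,K(x',y')\ge K(x,y')\,K(x',y)\qquad\text{for }x\le x',\ y\le y'. \tag{2}$$
Such a chain is affiliated. Its multi-step kernels $K_{s,t}$ also satisfy (2), and they map increasing functions to increasing functions (Karlin 1968). Birth–death processes sampled at any finite set of dates have this property (Karlin and McGregor 1959). It is also a classical assumption in models of inspection (Rosenfield 1976).

**Example 2 (Reset Kernels).** Fix a cutoff $c$ and a law supported on $[c,\infty)$. The *reset kernel* leaves states below $c$ unchanged and redraws all other states from this law. It satisfies (2). Indeed, take $x<x'$ and $y<y'$. If $x\ge c$, the two rows coincide. If $x<c$, row $x$ is a point mass at $x$ and row $x'$ is supported strictly above $x$, so the right side of (2) vanishes.

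## 3. Analysis

### 3.1. Rare Shortfalls

In constructing the calendar, we may assume that $X$ has a density. If it is finite-valued, we label the values of each coordinate by consecutive integers, add independent uniform variables on $[0,1)$, and evaluate $g$ at the integer parts. The new density $f(\lfloor x\rfloor)$ is affiliated, and neither $\varepsilon^S_m$ nor $\varepsilon^D_n$ changes.

**Algorithm 1.** Let $C_0$ be the whole space. For $k=0,\dots,m-1$:

1. Let $\mathbb P_k=\mathbb P(\cdot\mid C_k)$. Let $F_{t,i}$ be the distribution function of the coordinate $X_{t,i}$ under $\mathbb P_k$, and let $R_{t,i}=F_{t,i}(X_{t,i})$ be its rank. Let $b_t(q)\in\mathbb R^d$ be the vector of smallest $q$-quantiles of $F_{t,1},\dots,F_{t,d}$.
2. Set $q(t)=\sup\{q\in(0,1):g(t,b_t(q))<v\}$, with $\sup\emptyset=0$. Add to the calendar a date $t_k$ that minimizes $q(t)$, and put $q_k=q(t_k)$. If $q_k=0$, terminate.
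3. Set $B_{k,i}=\{R_{t_k,i}\le q_k\}$ and $C_{k+1}=C_k\cap B_{k,1}\cap\dots\cap B_{k,d}$.

The path $b_t(q)$ plays the part of the worst-case path of Iancu et al. (2021). Each round finds the most conservative such path that still reaches the target, and then conditions on doing worse at the selected date. When $d=1$, the algorithm simply adds the date most likely to meet the target, given that the dates already chosen fall short. It does not use $n$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $d,m,n\ge1$,*
$$\varepsilon^S_m\le d^m\big((nd)!\,\varepsilon^D_n\big)^{\alpha(n,m)/d},$$
*and the calendar of Algorithm 1 achieves this bound.*

*Proof.* Each $C_k$ is a product of lower half-lines or whole lines, so $\mathbb P_k$ is affiliated by (A1). Under $\mathbb P_k$ each rank is uniform. By (A2),
$$\mathbb P_k(B_{k,i})=q_k,\qquad \mathbb P(C_k)\ge(q_0\cdots q_{k-1})^d. \tag{3}$$
In particular, the algorithm never conditions on a null event. Since $X_{t,i}\ge b_{t,i}(q)$ exactly when $R_{t,i}\ge q$, Assumption 1 gives, in every round and for every path,
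$$\max_i R_{t,i}<q(t)\ \Longrightarrow\ t\text{ falls short}\ \Longrightarrow\ \min_i R_{t,i}\le q(t). \tag{4}$$

*The calendar.* If the calendar falls short, then by (4) the event $\bigcap_k B_{k,i_k}$ occurs for one of at most $d^m$ sequences $(i_k)$. Fix such a sequence and put $A_k=\bigcap_{j<k}B_{j,i_j}$. Then $C_k\subseteq A_k$, and both $C_k$ and $B_{k,i_k}$ are decreasing. Applying (A2) conditionally on $A_k$ gives
$$\mathbb P(B_{k,i_k}\mid A_k)\le\mathbb P(B_{k,i_k}\mid C_k)=q_k.$$
If some $q_k$ is zero, the calendar falls short with probability zero and we are done. Otherwise,
$$\varepsilon^S_m\le\mathbb P(\text{the calendar falls short})\le d^m\,q_0\cdots q_{m-1}. \tag{5}$$

*Dynamic policies.* Fix a round $k$, and run any dynamic policy under $\mathbb P_k$. It reads at most $nd$ coordinates, and each coordinate has rank at least $q_k$ with probability $1-q_k$. By Lemma 1 below, with probability at least $1-G_{nd}(1-q_k)$, every coordinate it reads has rank less than $q_k$. As $q_k\le q(t)$ for all $t$, the policy then falls short, by (4). Therefore, using (1) and (3),
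$$\varepsilon^D_n\ge\mathbb P(C_k)\big[1-G_{nd}(1-q_k)\big]\ge\frac{(q_0\cdots q_{k-1})^d\,q_k^{nd}}{(nd)!}. \tag{6}$$

*Comparison.* Put $w_k=-\ln(q_0\cdots q_{k-1})$ and $w^*=-\frac1d\ln\big((nd)!\,\varepsilon^D_n\big)$. Inequality (6) says that $w^*\le w_k+n(w_{k+1}-w_k)$, or equivalently
$$w^*-w_{k+1}\le(1-1/n)(w^*-w_k).$$
Since $w_0=0$, we get $w_m\ge\alpha(n,m)\,w^*$. Substituting in (5) completes the proof. ∎

**Lemma 1.** *Let $Y$ be affiliated, and let $H_j$ be upper half-lines with $\mathbb P(Y_j\in H_j)\le p$ for every $j$. A procedure that adaptively reads at most $r$ coordinates, in any order, finds one with $Y_j\in H_j$ with probability at most $G_r(p)$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Let $j$ be the first coordinate read, and let $\bar F(y)=\mathbb P(Y_j\ge y)$. By (A3), for $i\ne j$ and almost every $y$,
$$p\ge\mathbb P(Y_i\in H_i,\ Y_j\ge y)\ge\bar F(y)\,\mathbb P(Y_i\in H_i\mid Y_j=y).$$
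If $y\notin H_j$, then (A1) and the induction hypothesis bound the success probability given $Y_j=y$ by $G_{r-1}(p/\bar F(y))$. If $y\in H_j$, then $\bar F(y)\le p$, so the same bound holds because it equals 1.

Finally, $\mathbb P(\bar F(Y_j)\le u)\le u$ for all $u\in[0,1]$. The success probability is therefore at most $\mathbb E\,G_{r-1}(p/U_r)=G_r(p)$. ∎

In particular, $\varepsilon^D_n=0$ implies $\varepsilon^S_m=0$, which is the almost-sure form of the worst-case equivalence. We next show that the loss in the exponent is unavoidable, even for the best calendar.

**Theorem 2.** *Fix $n\ge2$ and $m\ge1$. There is no constant $C$ such that $\varepsilon^S_m\le C(\varepsilon^D_n)^\beta$ holds*

*(i) for all finite-state TP2 chains with increasing rewards, if $\beta>\alpha(n,m)$;*

*(ii) for all instances of dimension $d$ satisfying Assumptions 1 and 2, if $\beta>m/((n-2)d+1)$.*

*Proof.* (i) Take an integer $L$ such that $h=(1-1/n)/L<\beta-\alpha(n,m)$, and put $a_j=1/n+jh$ for $0\le j\le L$. Let $\lambda$ be large. At date 1, the state equals $-j$ with probability $e^{-\lambda a_j}$ for $j=0,\dots,L$. It equals 1 with the remaining probability, which is at least $1/2$.

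Date 1 is followed by blocks $j=1,\dots,L$ of $n-1$ dates each. At every date of block $j$, states at most $-j$ stay unchanged. Every other state is redrawn, becoming 0 with probability $e^{-\lambda(1-a_{j-1})/(n-1)}$ and 1 otherwise. These are reset kernels. Let $g(t,x)=x$ and $v=1$.

A dynamic policy monitors date 1 and, on seeing $-j$ with $j<L$, monitors all of block $j+1$. For every $j\le L$, the probability that it sees $-j$ and falls short is $e^{-\lambda a_j}e^{-\lambda(1-a_j)}=e^{-\lambda}$. Hence $\varepsilon^D_n\le(L+1)e^{-\lambda}$.

Now take any calendar, and let its dates other than date 1 lie in blocks $j_1\le\dots\le j_r$. Put $y_i=1-a_{j_i-1}$ for $1\le i\le r$. Put $y_0=1-1/n$ if the calendar contains date 1, and $y_0=1$ otherwise. In both cases,
$$y_0(1-1/n)^r\ge(1-1/n)^m. \tag{7}$$
Let $s_i=\sum_{l>i}y_l/(n-1)$ for $0\le i\le r$.

For $i\ge1$, the event $X_1=-j_i$ has probability $e^{-\lambda(1-y_i+h)}$, and given this event the calendar falls short with probability at least $e^{-\lambda s_i}$. For $i=0$, we use the event $X_1=0$ if the calendar contains date 1, and $X_1=1$ otherwise. This event has probability at least $\frac12e^{-\lambda(1-y_0)}$, and given it the calendar falls short with probability $e^{-\lambda s_0}$. The shortfall probability is thus at least $\frac12e^{-\lambda(1+h-c)}$, where $c=\max_{0\le i\le r}(y_i-s_i)$.

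From $y_i\le c+s_i$ we obtain $c+s_{i-1}\le\frac n{n-1}(c+s_i)$. Since $s_r=0$,
$$y_0\le c+s_0\le c\,(1-1/n)^{-r}.$$
By (7), $1-c\le\alpha(n,m)$. Hence $\varepsilon^S_m\ge\frac12e^{-\lambda(\alpha(n,m)+h)}$, and the claim follows as $\lambda\to\infty$.

(ii) Take $(n-1)d$ independent bits, each equal to 0 with probability $\theta$. The first $n-1$ dates display them in disjoint groups of $d$. Each subset of $d$ bits is then displayed at a later date of its own. The path consists of copies of independent bits, so it is affiliated. The reward is the minimum of the displayed bits, and $v=1$.

A dynamic policy reads all the bits and then meets the target whenever at least $d$ of them equal 1. So $\varepsilon^D_n\le2^{(n-1)d}\theta^{(n-2)d+1}$. A calendar falls short if one designated bit from each of its dates is 0, so $\varepsilon^S_m\ge\theta^m$. Let $\theta\to0$. ∎

### 3.2. Shortfalls of Any Probability

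Theorem 1 is informative only when $\varepsilon^D_n$ is small. For scalar states, we can also describe the remaining range. The two bounds in the next theorem differ essentially by the factor $s$, for all $m$ and $n$.

**Theorem 3.** *Let $d=1$ and $m,n\ge1$.*

*(i) Under Assumptions 1 and 2, with $s=\varepsilon^S_m$,*
$$\varepsilon^D_n\ \ge\ s\big[1-G_n(1-s^{1/m})\big]\ \ge\ s-G_n\big(1/(em)\big).$$

*(ii) For every $s\in(0,1)$ and $\eta>0$, there is a finite-state TP2 chain with an increasing $\{0,1\}$-valued reward and target 1 such that*
$$\varepsilon^S_m\ge s,\qquad \varepsilon^D_n\le1-G_n(1-s^{1/m})+\eta.$$

*Proof.* (i) We may assume $s>0$. When $d=1$, (5) gives $\mathbb P(C_m)=q_0\cdots q_{m-1}\ge s$. Hence some $q_k$ is at least $s^{1/m}$, and $\mathbb P(C_k)\ge s$. The first inequality now follows from (6). For the second, use $1-s^{1/m}\le\ln(1/s)/m$ and the concavity of $G_n$:
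$$s\,G_n(1-s^{1/m})\le G_n\big(s\ln(1/s)/m\big)\le G_n\big(1/(em)\big).$$

(ii) Let $\kappa=-\ln(1-s^{1/m})$ and let $L$ be a large integer. Let $\pi$ be the law on $\{0,\dots,L\}$ with $\pi(\{j,\dots,L\})=e^{-\kappa j/L}$. The reward is 1 in state $L$ and 0 elsewhere.

For $0\le j<L$, let the *letter* $j$ stand for the reset kernel with cutoff $j$ that redraws from $\pi$ conditioned on $\{j,\dots,L\}$. Every letter preserves $\pi$. Let $\omega_L$ be the empty word, and define by concatenation
$$\omega_j=\omega_{j+1}\,(j\ \omega_{j+1})^n,\qquad j=L-1,\dots,0.$$
The word $\omega_j$ contains only letters that are at least $j$, and it begins with $\omega_{j'}$ for every $j'\ge j$. The chain starts from $X_1\sim\pi$ and applies the letters of $\omega_0$ in order, one per date.

Each date falls short with probability $1-e^{-\kappa}=s^{1/m}$. By (A2), $\varepsilon^S_m\ge s$.

The dynamic policy monitors date 1 and maintains the following invariant: if its $k$-th observation is $j<L$, then the letters still to come begin with $\omega_{j+1}(j\ \omega_{j+1})^{n-k}$. This holds for $k=1$. If $k<n$, the policy waits through $\omega_{j+1}$, which leaves state $j$ unchanged, and monitors just after the next letter $j$. If it sees $j$ again, the invariant persists. If it sees $j'$ with $j<j'<L$, the letters to come begin with $\omega_{j+1}$, hence with $\omega_{j'}$, and the invariant holds again.

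Each observation is therefore drawn from $\pi$ conditioned on being at least the previous one. The increments are geometric, up to truncation at $L$. So the policy succeeds with probability $\mathbb P(\sum_{i\le n}\lfloor LE_i/\kappa\rfloor\ge L)$, where the $E_i$ are independent unit exponentials. This is at least $\mathbb P(\Sigma_n\ge\kappa(1+n/L))$, which tends to $G_n(e^{-\kappa})$ as $L\to\infty$. ∎

**Corollary 1.** *Let $\Delta(n,m)$ be the supremum of $\varepsilon^S_m-\varepsilon^D_n$ over scalar instances satisfying Assumptions 1 and 2. For $n\ge2$,*
$$\mathbb P(\Sigma_n\ge\ln m+\ln n)-\tfrac1n\ \le\ \Delta(n,m)\ \le\ \mathbb P(\Sigma_n\ge\ln m+1).$$
*The lower bound holds already for finite-state TP2 chains with $\{0,1\}$-valued rewards. If $\ln m=n+z\sqrt n+o(\sqrt n)$, then $\Delta(n,m)\to1-\Phi(z)$.*

*Proof.* The upper bound is Theorem 3(i). For the lower bound, take $s=1-1/n$ in Theorem 3(ii), and note that $1-s^{1/m}\ge1/(nm)$. The limit follows from the central limit theorem for $\Sigma_n$. ∎

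Theorem 3(ii) also explains the factorial in Theorem 1. With $m=n$ and $s=1/2$, it gives chains with $\varepsilon^S_n\ge1/2$ and
$$\varepsilon^D_n\le\mathbb P(\Sigma_n<\ln 2n)+\eta\le(\ln 2n)^n/n!+\eta.$$
So when $d=1$ and $m=n$, the factor $n!$ cannot be replaced by anything smaller than $n!/(4(\ln 2n)^n)$.

### 3.3. Expected Rewards

Under the expected reward criterion, it is no longer enough for the calendar to contain a good date. The DM must also know whether to accept a moderate reward or wait for a better one, and the set of states in which she should stop need not be monotone. Conditioning on the failure of a calendar can then destroy affiliation, so we need a different construction.

**Algorithm 2.** For a TP2 chain, process the dates $t=N,\dots,1$ as follows.

1. Let $c_t=K_{t,t+1}u_{t+1}$ be the continuation value, with $c_N=0$.
2. If $\mathbb E\big(g(t,X_t)-c_t(X_t)\big)^+>1/m$, add $t$ to the calendar and set $u_t=\max\{g(t,\cdot),c_t\}$. Otherwise set $u_t=c_t$.

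The DM stops at the first calendar date with $g(t,X_t)\ge c_t(X_t)$.

**Theorem 4.** *Let $X$ be a TP2 chain, and let $g$ satisfy Assumption 1 and $0\le g\le1$. Fix $\eta\in(0,1)$ and put $\Lambda=\ln(12n^3/\eta^6)$. If*
$$\ln m\ge n+8\Lambda^2\sqrt n/\eta^2,$$
*then $V_m\ge J_n-5\eta$, and the policy of Algorithm 2 achieves this bound.*

The proof follows the dynamic policy and tracks the mass of states that lie above the observed state but have a static value below a certain barrier. We show that this mass shrinks by a factor of about $e$ per observation. If the policy's final reward exceeded the barrier, the surviving mass would have forced Algorithm 2 to select that date.

*Proof.* Add a date 0 with a constant state, and put $u_0=\mathbb E\,u_1(X_1)$. The static policy earns $u_0$. Each selected date raises $\mathbb E\,u_t(X_t)$ by more than $1/m$, so at most $m$ dates are selected. Let $\pi_t$ be the law of $X_t$. The functions $u_t$ are increasing, take values in $[0,1]$, and satisfy
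$$K_{s,t}u_t\le u_s\quad(s\le t),\qquad \int\big(g(t,\cdot)-u_t\big)^+d\pi_t\le1/m\quad(t\ge1), \tag{8}$$
where $K_{t,t}$ is the identity.

Fix a dynamic policy. Since $g\ge0$, we may assume that it always stops. Let $0=\tau_0<\tau_1\le\dots\le\tau_n$ be its dates, with the stopping date repeated if it stops early. Let $\mathcal F_k$ be generated by its first $k$ observations, and write
$$\xi_k=X_{\tau_k},\qquad W_k=u_{\tau_k},\qquad Y_k=W_k(\xi_k),\qquad p_k=K_{\tau_{k-1},\tau_k}(\xi_{k-1},\cdot).$$
The function $W_k$ and the law $p_k$ are determined by $\mathcal F_{k-1}$, and $p_k$ is the conditional law of $\xi_k$. By (8), $Y_k$ is a supermartingale with values in $[0,1]$. The policy earns $g(\tau_n,\xi_n)$.

*Step 1: The barrier.* For $z\ge0$, let $\phi_k(z)=\int\max\{z,W_k\}\,dp_k$. Lemma 2 below provides a martingale $M_k\ge Y_k$ with $M_0=u_0$ and the following property. If we define, backward in time,
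$$v_n=M_n+\eta,\qquad v_{k-1}=\phi_k(v_k),\qquad \ell_k=v_k-Y_k,$$
then
$$\mathbb P(\ell_k\le y\mid\mathcal F_k)\le y/\eta\qquad(y>0,\ 0\le k\le n). \tag{9}$$
The barrier $v_k$ depends on future observations. Apart from (9), we use it only in pathwise inequalities.

*Step 2: Propagation of mass.* Define
$$Z_k=\int_{[\xi_k,\infty)}(v_k-W_k)^+\,d\pi_{\tau_k},\qquad \rho_k=\frac{\int_{[\xi_k,\infty)}(v_k-W_k)^+\,dp_k}{\int(v_k-W_k)^+\,dp_k},$$
with $0/0=0$. Note that $Z_0=\ell_0^+$. We claim that
$$Z_k\ge\rho_kZ_{k-1}. \tag{10}$$

Write $K=K_{\tau_{k-1},\tau_k}$ and $w=(v_k-W_k)^+$, and fix $x\ge\xi_{k-1}$. Apply (2) to the rows $\xi_{k-1}$ and $x$, multiply by $w(y)w(y')$, and integrate over $y<\xi_k\le y'$. After rearranging, this gives
$$\int_{[\xi_k,\infty)}w(y)\,K(x,dy)\ge\rho_k\,(Kw)(x).$$
The same inequality is immediate if $K$ is the identity.

Next, $w=\max\{v_k,W_k\}-W_k$. The first term is an increasing function, and $KW_k\le W_{k-1}$ by (8). Hence
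$$(Kw)(x)\ge\phi_k(v_k)-W_{k-1}(x)=v_{k-1}-W_{k-1}(x).$$
As $Kw\ge0$, we may replace the right side by its positive part. Integrating over $x\ge\xi_{k-1}$ against $\pi_{\tau_{k-1}}$, and using $\pi_{\tau_k}=\pi_{\tau_{k-1}}K$, proves (10).

*Step 3: The loss at one observation.* Put $\bar F_k=p_k([\xi_k,\infty))$ and $\delta_k(y)=W_k(y)-Y_k$, so that $\delta_k\ge0$ on $[\xi_k,\infty)$. Given $\mathcal F_{k-1}$, the variable $\bar F_k$ stochastically dominates a uniform variable. When $\ell_k>0$, we have $\rho_k=\bar F_k\,a_k/b_k$, where
$$a_k=\frac1{\bar F_k}\int_{[\xi_k,\infty)}(1-\delta_k/\ell_k)^+dp_k,\qquad b_k=\int(1-\delta_k/\ell_k)^+dp_k.$$
These quantities satisfy
$$a_k\ge1-D_k/\ell_k,\qquad b_k\le1+D_k/\ell_k, \tag{11}$$
where $D_k$ is the nonnegative, $\mathcal F_k$-measurable variable
$$D_k=\frac1{\bar F_k}\int_{[\xi_k,\infty)}\delta_k\,dp_k+\int(-\delta_k)^+dp_k.$$

Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $Y_k$ given $\mathcal F_{k-1}$. By Cauchy–Schwarz, the first term of $D_k$ is at most $\sigma_k\bar F_k^{-1/2}-(Y_k-\mu_k)$, whose conditional mean is at most $2\sigma_k$. The conditional mean of the second term is half the mean distance between two conditionally independent copies of $Y_k$, which is at most $\sigma_k$.

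Since $\mu_k\le Y_{k-1}\le1$, we have $\mathbb E[(1-Y_k)^2\mid\mathcal F_{k-1}]\ge\sigma_k^2+(1-Y_{k-1})^2$. Summing gives $\sum_k\mathbb E\,\sigma_k^2\le1$, and so
$$\sum_{k=1}^n\mathbb E\,D_k\le3\sum_{k=1}^n\mathbb E\,\sigma_k\le3\sqrt n. \tag{12}$$

*Step 4: Four likely events.* Put $h=\eta^2/n$, so that $\Lambda=\ln(12/h^3)>2$. Each of the following statements fails with probability at most $\eta$.

(a) *$\ell_k>h$ for all $0\le k\le n$.*

This follows from (9) for $k<n$ and from $\ell_n\ge\eta$.

(b) *$p_k\{y\ge\xi_k:\delta_k(y)\le h/2\}>h^2/3$ for all $1\le k\le n$.*

Partition $[0,1]$ into at most $3/h$ intervals of length at most $h/2$. Let $I$ be the preimage of one of them under $W_k$. Given $\mathcal F_{k-1}$, the probability that $\xi_k\in I$ and $p_k(I\cap[\xi_k,\infty))\le h^2/3$ is at most $h^2/3$. A union bound over $I$ and $k$ gives a failure probability of at most $nh\le\eta$.

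(c) *$\sum_{k=1}^n(D_k/\ell_k)\mathbf 1\{\ell_k>h\}\le3\Lambda\sqrt n/\eta^2$.*

By (9),
$$\mathbb E\big[\ell_k^{-1}\mathbf 1\{\ell_k>h\}\mid\mathcal F_k\big]\le\int_0^{1/h}\min\Big\{1,\frac1{\eta z}\Big\}dz=\frac{1+\ln(\eta/h)}\eta\le\frac\Lambda\eta.$$
Now use (12) and Markov's inequality.

(d) *$\sum_{k=1}^n\ln(1/\bar F_k)\le n+\sqrt{n/\eta}$.*

Each term is conditionally dominated by a unit exponential, so the sum is stochastically dominated by $\Sigma_n$. Now use Chebyshev's inequality.

*Step 5: Conclusion.* Suppose that (a)–(d) hold. By (a) and (b), $a_k\ge h^2/6$ and $b_k\le2/h$, so $\ln(b_k/a_k)\le\Lambda$. If $D_k/\ell_k\le1/2$, then (11) also gives $\ln(b_k/a_k)\le3D_k/\ell_k$. Whether or not $D_k/\ell_k\le1/2$, it follows that
$$\ln(b_k/a_k)\le2\Lambda D_k/\ell_k.$$
Iterating (10) from $Z_0>h$, and using (c) and (d), we obtain
$$\ln(1/Z_n)<\ln(1/h)+n+\sqrt{n/\eta}+6\Lambda^2\sqrt n/\eta^2\le\ln m.$$
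Thus $Z_n>1/m$.

If $g(\tau_n,\xi_n)\ge v_n$, then $g(\tau_n,y)\ge v_n$ for all $y\ge\xi_n$, and (8) would give $Z_n\le1/m$. So the reward is less than $v_n=M_n+\eta$ outside an event of probability at most $4\eta$. Since $g\le1$ and $M_n\ge0$, the expected reward is at most $\mathbb E\,M_n+5\eta=u_0+5\eta$. ∎

**Lemma 2.** *In the setting of the preceding proof, there is a bounded martingale $M_k\ge Y_k$ with $M_0=u_0$ for which (9) holds.*

*Proof.* The function $\phi_k$ is determined by $\mathcal F_{k-1}$. It is continuous and increasing, and it satisfies $\phi_k(z)\ge z$ and $\phi_k(0)\le Y_{k-1}$. For $z\ge Y_{k-1}$ we may therefore define
$$\psi_k(z)=\max\{z'\ge0:\phi_k(z')\le z\},\qquad T_k(z)=\max\{\psi_k(z),Y_k\}.$$
The map $T_k$ is increasing, and $Y_k\le T_k(z)\le\max\{z,1\}$. For $\mathcal F_{k-1}$-measurable $z$,
$$\mathbb E[T_k(z)\mid\mathcal F_{k-1}]=\phi_k(\psi_k(z))=z.$$
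Hence $M_0=u_0$ and $M_k=T_k(M_{k-1})$ define a bounded martingale with $M_k\ge Y_k$.

Fix $k$ and $y>0$. Start a second martingale from $M'_k=M_k+y$, and set $M'_j=T_j(M'_{j-1})$ for $j>k$. Then $M'_n-M_n$ is nonnegative and has conditional mean $y$ given $\mathcal F_k$.

Suppose that $\ell_k\le y$, so that $v_k\le M'_k$. Whenever $\phi_j(v_j)=v_{j-1}\le M'_{j-1}$, we have $v_j\le\psi_j(M'_{j-1})\le M'_j$. By induction, $M_n+\eta=v_n\le M'_n$. By Markov's inequality, this event has conditional probability at most $y/\eta$. ∎

**Corollary 2.** *Fix $\theta\in(0,1)$. As $n\to\infty$, the supremum of $(J_n-V_m)^+$ over TP2 chains and increasing rewards in $[0,1]$ tends to 0 if $m\ge e^{(1+\theta)n}$, and tends to 1 if $m\le e^{(1-\theta)n}$.*

*Proof.* For the first claim, take $\eta=n^{-1/5}$ in Theorem 4, whose condition then reads $\ln m\ge n+o(n)$. For the second, $\{0,1\}$-valued rewards give $J_n-V_m=\varepsilon^S_m-\varepsilon^D_n$, and Corollary 1 applies. ∎

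## 4. Extensions

### 4.1. Budgeted Uncertainty Sets

We return to the robust model, in which there is no probability law. Let $\mathcal L$ be a sublattice of $\mathbb R^{dN}$. Let $F:\mathcal L\to[0,\infty)$ vanish at some point and be submodular, meaning that $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$. For a budget $\Gamma>0$, define
$$\mathcal U(\Gamma)=\{x\in\mathcal L:F(x)<\Gamma\}.$$

This class contains the ellipsoids $F(x)=(x-\mu)^\top Q(x-\mu)$, where $Q$ is positive definite with nonpositive off-diagonal entries. It also contains budgets on the total absolute deviation of the increments, in the style of Bertsimas and Sim (2004). Such sets generally have no lowest path, because nature must decide when to spend its budget.

**Proposition 1.** *Let $\mathcal L$ and $F$ be as above, and let Assumption 1 hold. If a dynamic policy with $n$ dates earns at least $v$ on every path in $\mathcal U(\Gamma)$, then some static policy with $m$ dates earns at least $v$ on every path in $\mathcal U(\alpha(n,m)\Gamma/d)$. For $d=1$ and $n\ge2$, the factor $\alpha(n,m)$ cannot be increased.*

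*Proof.* Suppose that every calendar falls short on some path in the smaller set, and choose one such path for each of the finitely many calendars. Let $\gamma<\alpha(n,m)\Gamma/d$ be the largest value of $F$ on the chosen paths. Together with a zero of $F$, they generate a finite sublattice $\mathcal L'$.

The law on $\mathcal L'$ proportional to $e^{-\lambda F}$ is affiliated, and its normalizing constant lies between 1 and $|\mathcal L'|$. Under this law,
$$\varepsilon^D_n\le|\mathcal L'|\,e^{-\lambda\Gamma},\qquad \varepsilon^S_m\ge e^{-\lambda\gamma}/|\mathcal L'|.$$
This contradicts Theorem 1 for large $\lambda$.

For sharpness, let $f_\lambda$ be the mass function of the chain in Theorem 2(i). Its support is a lattice that does not depend on $\lambda$. On this lattice, $F=\lim_{\lambda\to\infty}-\lambda^{-1}\ln f_\lambda$ is submodular and has minimum zero. The estimates in that proof show that the dynamic policy falls short only where $F\ge1$, while every calendar falls short on a path with $F\le\alpha(n,m)+h$. Here $h$ is arbitrarily small. ∎

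Taking $F=0$ recovers the equivalence of static and dynamic monitoring on a fixed lattice. For scalar states and the ellipsoids above, a calendar with the same number of dates protects against more than 79% of the radius that a dynamic policy can, since $\sqrt{1-1/e}>0.79$.

### 4.2. Stopping With Recall

Suppose that the DM collects the largest reward she has observed, as in probing problems. The bound of $e^{n+o(n)}$ dates for expected rewards then holds without the Markov property.

**Proposition 2.** *Let $d=1$ and $0\le g\le1$, and let Assumptions 1 and 2 hold. For every integer $L\ge1$, some calendar with at most $Lm$ dates has an expected largest reward at most $1/L+G_n(1/(em))$ below that of any dynamic policy with $n$ dates.*

*Proof.* Take the union of optimal $m$-date calendars for the targets $i/L$, $1\le i\le L$. By Theorem 3(i), its probability of reaching each target is at least that of the dynamic policy minus $G_n(1/(em))$. Any random variable $R$ with values in $[0,1]$ satisfies
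$$0\le\mathbb E R-\frac1L\sum_{i=1}^L\mathbb P(R\ge i/L)\le\frac1L,$$
so averaging over $i$ proves the claim. ∎

Three questions remain open: the exact exponent in Theorem 1 for $d\ge2$, the analogue of the threshold $e^n$ for $d\ge2$, and whether Theorem 4 holds for affiliated processes that are not Markov.
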